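\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Gh}{\widehat G}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{~~\rule{1mm}{2mm}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}[Theorem]{Remark}

\title{A short derivation of the Riccati equation for the quadratic regulator of a linear Volterra integrodifferential equation in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf \underline{Abstract}:} We consider the finite horizon quadratic regulator problem for a linear Volterra integrodifferential equation in $\R^n$, with a continuous memory kernel and nonnegative weights on the state. Pandolfi proved that the optimal control is a feedback of the present and past values of the solution, with gains given by a system of three Riccati equations. We give a short, self-contained proof. Each of the three unknowns is written as an explicit product of three operators. Completing a square gives the optimal cost and the feedback, and the product rule gives the Riccati system.

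\section{Introduction}

For a linear system without memory, the Riccati equation turns the minimization of a quadratic cost into a feedback law. For Volterra equations, Pritchard and You~\cite{PY} obtained a causal feedback from a Fredholm integral equation, while Da Prato and Ichikawa~\cite{DI} applied the standard Riccati theory in a product space. Pandolfi~\cite{P} found a Riccati system whose unknowns are matrices and which involves only the memory accumulated since the initial time. His problem is the minimization, over $u\in L^2(0,T;\R^m)$, of
\begin{equation}\label{eq:cost0}
\int_0^T\left[x^*(t)Qx(t)+|u(t)|^2\right]\dd t+x^*(T)Q_0x(T)\,,
\end{equation}
where
\begin{equation}\label{eq:system0}
x'(t)=\int_0^tN(t-s)x(s)\dd s+Bu(t)\,,\qquad x(0)=x_0\in\R^n\,.
\end{equation}
We keep the assumptions of~\cite{P}: the $n\times n$ matrix $N$ is continuous on $[0,T]$, the matrices $B$, $Q$, $Q_0$ are constant, and $Q$, $Q_0$ are symmetric and nonnegative. The main result of~\cite{P} has three parts. The optimal cost from any initial time is a quadratic form in the present value and the history of $x$; its coefficients $P_0$, $P_1$, $K$ are differentiable and solve the Riccati system~(\ref{eq:Riccati}) below; and the optimal control has the feedback form~(\ref{eq:feedback}). Our purpose is a simpler proof of all three.

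The proof in~\cite{P} starts from a dissipation inequality. An adjoint equation then leads to a Fredholm equation on a variable interval $[\tau,T]$, whose solution has to be differentiated with respect to $\tau$. Finally the optimal cost is expanded and differentiated along the trajectories, and the coefficients are identified. The required regularity of the Fredholm resolvent is proved in detail in~\cite[Sect.~2.1]{P2}, where the method is applied to tracking. Acquistapace and Bucci~\cite{AB} treat Hilbert spaces (with a semigroup generator, a scalar kernel and no final cost) and also prove uniqueness for the Riccati system. They define the coefficients through the optimal evolution, and need a second representation of them to obtain the feedback. Gong and Wang~\cite{GW} include the problem in a general theory for stochastic Volterra equations, based on a different Riccati system with four unknowns. These later papers cover problems that we do not consider.

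Here we write the coefficients down at the outset:
\[
P_0=G^*RG\,,\qquad P_1=G^*RF\,,\qquad K=F^*RF\,.
\]
The operators $G$ and $F$ give the response of the uncontrolled system to its present value and to its history, and $R$ is the inverse of the identity plus a Gramian. Since $R$ acts on a space that does not depend on $\tau$, it is differentiated by the rule for an inverse. The one factor that is not differentiable is $G$. We smooth it by continuing the fundamental matrix as a constant for negative times, which only adds $\tau Q$ to $P_0$. The proof uses no adjoint equation and no estimate on a Fredholm resolvent, and neither the optimal pair nor the cost along a trajectory is differentiated.

Several ingredients are known. The least squares formula is classical, and the use of the uncontrolled future response in the synthesis is in the spirit of~\cite{PY}. The equation satisfied by $R$ is an operator form of the Bellman--Krein identity~\cite{B,Kr}; see~\cite{Ka} for the link between Fredholm resolvents and Riccati equations. The closest use of it that we know is by Abi Jaber~\cite[Sect.~2.4]{A} and by Abi Jaber, Miller and Pham~\cite[Sect.~5.3]{AMP}, who solve operator Riccati equations for Gaussian Volterra models by inverting the identity plus a covariance operator. What we add is the factorization of the three coefficients of~\cite{P} and the smoothing of $G$, which together reduce the Riccati system to the product rule.

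In Sect.~\ref{sec:state} we write the cost as a sum of two squares. In Sect.~\ref{sec:synthesis} we minimize it and derive the Riccati system. The results are collected in Theorem~\ref{thm:main}.

\section{The state of the Volterra equation, and the cost as a sum of two squares}\label{sec:state}

As in~\cite{P}, a state at time $\tau\in[0,T]$ is a pair $X_\tau=(\hat x,\tilde x)$ in $M^2_\tau=\R^n\times L^2(0,\tau;\R^n)$. From this state the system evolves on $[\tau,T]$ according to
\begin{equation}\label{eq:system}
\begin{gathered}
x'(t)=\int_\tau^tN(t-s)x(s)\dd s+g(t)\,,\qquad x(\tau)=\hat x\,,\\
g(t)=Bu(t)+\int_0^\tau N(t-s)\tilde x(s)\dd s\,.
\end{gathered}
\end{equation}
We put $x=\tilde x$ on $(0,\tau)$, so that the state at a later time $t$ is $X_t=(x(t),x|_{(0,t)})$. The cost and the value function are
\begin{gather*}
J_\tau(X_\tau,u)=\int_\tau^T\left[x^*(t)Qx(t)+|u(t)|^2\right]\dd t+x^*(T)Q_0x(T)\,,\\
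W(\tau;X_\tau)=\inf_{u\in L^2(\tau,T;\R^m)}J_\tau(X_\tau,u)\,.
\end{gather*}
Problem (\ref{eq:cost0})--(\ref{eq:system0}) is the case $\tau=0$.

We use the classical variation of constants formula: there is a $C^1$ matrix $Z$ on $[0,T]$ with
\begin{equation}\label{eq:Z}
Z'(t)=\int_0^tZ(t-b)N(b)\dd b\,,\qquad Z(0)=I\,,
\end{equation}
such that the unique solution of~(\ref{eq:system}) is\footnote{Let $\star$ denote convolution on $[0,T]$ and let $N_1=1\star N$. The series $S=N_1+N_1\star N_1+\cdots$ converges uniformly, since its $k$-th term is bounded by $\|N_1\|_\infty^kT^{k-1}/(k-1)!$. Put $Z=I+1\star S$. Then $Z\star N=N_1+S\star N_1=S=Z'$. After translating $\tau$ to $0$, Eq.~(\ref{eq:system}) is equivalent to $x=h+N_1\star x$ with $h=\hat x+1\star g$. By iteration its unique solution is $x=h+S\star h=Z\hat x+Z\star g$.}
\begin{equation}\label{eq:voc}
x(t)=Z(t-\tau)\hat x+\int_\tau^tZ(t-a)g(a)\dd a\,.
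\end{equation}

The quantities penalized by the cost will be regarded as one element of the Hilbert space
\[
H=L^2(0,T;\R^n)\times\R^n\,.
\]
For a continuous function $z$ on $[\tau,T]$ we put
\[
C_\tau z=\left(\one_{[\tau,T]}\,Q^{1/2}z\,,\ Q_0^{1/2}z(T)\right)\in H\,,
\]
the first component being zero on $[0,\tau)$. When $z$ is matrix valued, the same formula defines an operator from $\R^n$ to $H$. For $0\le s\le\tau\le T$ we define two such operators:
\begin{equation}\label{eq:GF}
G(\tau)=C_\tau Z(\cdot-\tau)\,,\qquad F(\tau,s)=\int_\tau^TG(a)N(a-s)\dd a\,.
\end{equation}
Continuity and differentiability of operator valued functions are always meant in the operator norm. The function $G$ is continuous by dominated convergence, and so $F$ is continuous too.

Apply $C_\tau$ to~(\ref{eq:voc}). By Fubini's theorem,
\[
C_\tau x=G(\tau)\hat x+\int_\tau^TG(a)g(a)\dd a=f+Lu\,,
\]
where
\begin{equation}\label{eq:fL}
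f=G(\tau)\hat x+\int_0^\tau F(\tau,s)\tilde x(s)\dd s\,,\qquad Lu=\int_\tau^TG(a)Bu(a)\dd a\,.
\end{equation}
Therefore
\begin{equation}\label{eq:squares}
J_\tau(X_\tau,u)=\|f+Lu\|_H^2+\|u\|^2_{L^2(\tau,T;\R^m)}\,.
\end{equation}

\section{The value function, the optimal feedback and the Riccati equation}\label{sec:synthesis}

The adjoint of $L$ is given by $(L^*\eta)(t)=B^*G^*(t)\eta$, $\tau\le t\le T$. Since $I+LL^*\ge I$, we can define the bounded selfadjoint operator
\begin{equation}\label{eq:R}
R(\tau)=(I+LL^*)^{-1}=\left[I+\int_\tau^TG(a)BB^*G^*(a)\dd a\right]^{-1}
\end{equation}
on $H$. It depends continuously on $\tau$. For $\xi,r\in[0,\tau]$ we define the continuous $n\times n$ matrices
\begin{equation}\label{eq:kernels}
\begin{aligned}
P_0(\tau)&=G^*(\tau)R(\tau)G(\tau)\,,\\
P_1(\tau,\xi)&=G^*(\tau)R(\tau)F(\tau,\xi)\,,\\
K(\tau,\xi,r)&=F^*(\tau,r)R(\tau)F(\tau,\xi)\,.
\end{aligned}
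\end{equation}
Clearly $P_0=P_0^*\ge0$ and $K^*(\tau,\xi,r)=K(\tau,r,\xi)$.

Fix $\tau<T$ and $X_\tau$, and put $\eta=R(\tau)f$ and $u^+=-L^*\eta$. Then $f+Lu^+=\eta$. Insert $u=u^++v$ in~(\ref{eq:squares}). The cross terms cancel, and $\|\eta\|^2+\|L^*\eta\|^2=\langle\eta,f\rangle$, so that
\[
J_\tau(X_\tau,u^++v)=\|\eta+Lv\|^2+\|v-L^*\eta\|^2=\langle R(\tau)f,f\rangle+\|Lv\|^2+\|v\|^2\,.
\]
Hence \emph{the continuous function $u^+(t)=-B^*G^*(t)R(\tau)f$ is the unique optimal control, and $W(\tau;X_\tau)=\langle R(\tau)f,f\rangle$.} With $f$ as in~(\ref{eq:fL}), these two formulas give
\begin{equation}\label{eq:value}
\begin{aligned}
W(\tau;X_\tau)={}&\hat x^*P_0(\tau)\hat x+2\hat x^*\int_0^\tau P_1(\tau,\xi)\tilde x(\xi)\dd\xi\\
&+\int_0^\tau\!\!\int_0^\tau\tilde x^*(r)K(\tau,\xi,r)\tilde x(\xi)\dd\xi\dd r
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:initial}
u^+(\tau)=-B^*\left[P_0(\tau)\hat x+\int_0^\tau P_1(\tau,s)\tilde x(s)\dd s\right].
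\end{equation}

Let $x^+$ and $X_t^+$ be the solution and the states produced by $u^+$. For every control and every $t\in[\tau,T)$, uniqueness for~(\ref{eq:system}) gives
\begin{equation}\label{eq:split}
J_\tau(X_\tau,u)=\int_\tau^t\left[x^*Qx+|u|^2\right]\dd s+J_t\left(X_t,u|_{(t,T)}\right).
\end{equation}
So the restriction of $u^+$ to $[t,T]$ is optimal for the state $X_t^+$: otherwise we could lower $J_\tau$ by changing $u^+$ after time $t$. This restriction is continuous, and~(\ref{eq:initial}) with initial time $t$ becomes the feedback law
\begin{equation}\label{eq:feedback}
u^+(t)=-B^*\left[P_0(t)x^+(t)+\int_0^tP_1(t,s)x^+(s)\dd s\right].
\end{equation}
By continuity it holds at $t=T$ as well. Conversely, this law produces no other control. Indeed, it turns~(\ref{eq:system}) into a linear Volterra integrodifferential equation with continuous coefficients, which has at most one solution by Gronwall's inequality.

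\subsection{The Riccati equation}

It remains to differentiate the factors in~(\ref{eq:kernels}). For two of them, the definitions~(\ref{eq:R}) and~(\ref{eq:GF}) give at once
\begin{equation}\label{eq:dRdF}
R'(\tau)=R(\tau)G(\tau)BB^*G^*(\tau)R(\tau)\,,\qquad \partial_\tau F(\tau,s)=-G(\tau)N(\tau-s)\,.
\end{equation}
Moreover, the substitution $a=s+b$ in~(\ref{eq:GF}) shows that
\begin{equation}\label{eq:Y}
F(\tau,s)=C_\tau Y(\cdot,s;\tau)\,,\qquad Y(t,s;\tau)=\int_{\tau-s}^{t-s}Z(t-s-b)N(b)\dd b\,.
\end{equation}
Since $Z$ is $C^1$ and $N$ is continuous, $\partial_sY$ is continuous on $0\le s\le\tau\le t\le T$. Hence $\partial_sF=C_\tau\partial_sY$ exists, and it is continuous by dominated convergence. Thus \emph{$R$ and $F$ are of class $C^1$}, by which we mean that their first derivatives are continuous up to the boundary of their domains.

The factor $G(\tau)$ is not differentiable when $Q\ne0$, because its first component jumps at $t=\tau$. To remove the jump we put
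\[
Z(t)=I\qquad\mbox{for } t<0\,.
\]
By~(\ref{eq:Z}) we have $Z'(0)=0$, so the extended matrix is $C^1$ on $[-T,T]$. Consequently
\[
\Gh(\tau)=C_0Z(\cdot-\tau)=G(\tau)+D(\tau)\,,\qquad\mbox{where}\quad D(\tau)=\left(\one_{[0,\tau)}Q^{1/2},\,0\right),
\]
is $C^1$, with derivative $-C_0Z'(\cdot-\tau)$. Now $Z'(t-\tau)$ is zero for $t<\tau$, and for $t\ge\tau$ it equals $Y(t,\tau;\tau)$, by~(\ref{eq:Z}) and~(\ref{eq:Y}). Therefore
\begin{equation}\label{eq:dG}
\Gh'(\tau)=-F(\tau,\tau)\,.
\end{equation}

We compute the effect of replacing $G$ by $\Gh$ in~(\ref{eq:kernels}). From now on we omit the argument of $G$, $\Gh$, $D$, $R$ and $P_0$ when it is $\tau$. For $a\ge\tau$ we have $D^*G(a)=0$, since the supports are disjoint. By~(\ref{eq:GF}) and~(\ref{eq:R}) this implies $D^*F(\tau,\xi)=0$ and $D^*R=D^*$. Also $D^*D=\tau Q$. Hence
\begin{equation}\label{eq:replace}
\Gh^*R\,\Gh=P_0+\tau Q\,,\qquad \Gh^*RG=P_0\,,\qquad \Gh^*RF(\tau,\xi)=P_1(\tau,\xi)\,.
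\end{equation}

So \emph{each of $P_0+\tau Q$, $P_1$ and $K$ is a product of three $C^1$ factors.} By~(\ref{eq:dRdF}) and~(\ref{eq:dG}), the product rule gives
\begin{align*}
P_0'+Q={}&-F^*(\tau,\tau)R\,\Gh+\big[\Gh^*RG\big]BB^*\big[G^*R\,\Gh\big]-\Gh^*RF(\tau,\tau)\,,\\[1mm]
\partial_\tau P_1(\tau,\xi)={}&-F^*(\tau,\tau)RF(\tau,\xi)+\big[\Gh^*RG\big]BB^*\big[G^*RF(\tau,\xi)\big]\\
&-\big[\Gh^*RG\big]N(\tau-\xi)\,,\\[1mm]
\partial_\tau K(\tau,\xi,r)={}&-N^*(\tau-r)\big[G^*RF(\tau,\xi)\big]+\big[F^*(\tau,r)RG\big]BB^*\big[G^*RF(\tau,\xi)\big]\\
&-\big[F^*(\tau,r)RG\big]N(\tau-\xi)\,.
\end{align*}
Each product with middle factor $R$, or its adjoint, appears in~(\ref{eq:kernels}) or~(\ref{eq:replace}). At the final time, $R(T)=I$, $G(T)=(0,Q_0^{1/2})$ and $F(T,\cdot)=0$. We obtain, for $0\le\tau\le T$ and $\xi,r\in[0,\tau]$,
\begin{equation}\label{eq:Riccati}
\begin{aligned}
&P_0'(\tau)-P_0(\tau)BB^*P_0(\tau)+Q+P_1(\tau,\tau)+P_1^*(\tau,\tau)=0\,,\\[1mm]
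&\partial_\tau P_1(\tau,\xi)-P_0(\tau)BB^*P_1(\tau,\xi)+P_0(\tau)N(\tau-\xi)+K(\tau,\xi,\tau)=0\,,\\[1mm]
&\partial_\tau K(\tau,\xi,r)-P_1^*(\tau,r)BB^*P_1(\tau,\xi)\\
&\qquad\qquad+P_1^*(\tau,r)N(\tau-\xi)+N^*(\tau-r)P_1(\tau,\xi)=0\,,\\[1mm]
&P_0(T)=Q_0\,,\qquad P_1(T,\xi)=0\,,\qquad K(T,\xi,r)=0\,.
\end{aligned}
\end{equation}
This is the Riccati system of~\cite{P}.\footnote{In the arXiv version of~\cite{P}, the first equation is printed with $B^*B$ and $Q(\tau)$. The computation which precedes it there gives $BB^*$ and $Q$, as here.} We have proved the following theorem.

\begin{Theorem}\label{thm:main}
Let $N$ be a continuous $n\times n$ matrix on $[0,T]$, let $B$ be an $n\times m$ matrix, and let $Q=Q^*\ge0$, $Q_0=Q_0^*\ge0$. Define $P_0$, $P_1$, $K$ by~{\rm(\ref{eq:kernels})}. Then:
\begin{enumerate}
\item These matrices are of class $C^1$ in all their arguments, for $0\le\tau\le T$ and $\xi,r\in[0,\tau]$. They satisfy $P_0=P_0^*\ge0$ and $K^*(\tau,\xi,r)=K(\tau,r,\xi)$, and they solve the Riccati system~{\rm(\ref{eq:Riccati})}.
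\item For every $\tau\in[0,T)$ and every $X_\tau=(\hat x,\tilde x)\in M^2_\tau$ there is a unique optimal control $u^+$. It is continuous, and the optimal cost is the quadratic form~{\rm(\ref{eq:value})}.
\item The control $u^+$ satisfies the feedback law~{\rm(\ref{eq:feedback})} on $[\tau,T]$, with $x^+=\tilde x$ on $(0,\tau)$, and it is the only control which does.
\end{enumerate}
\end{Theorem}

\begin{Remark}
{\rm
Three related facts, not used above, follow in a few lines.
\begin{itemize}
\item \emph{System~{\rm(\ref{eq:Riccati})} has only one $C^1$ solution} (compare~\cite[Theorem~1.6]{AB}). Given two solutions, let $d(\tau)$ be the maximum over $\xi,r\in[0,\tau]$ of the sum of the norms of the three differences. Both solutions are bounded. Subtracting the equations and integrating from $\tau$ to $T$, we get $d(\tau)\le c\int_\tau^Td(t)\dd t$ for a constant $c$. Gronwall's inequality gives $d=0$.

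\item Minimizing~(\ref{eq:split}) over the values of $u$ after time $t$ gives the Linear Operator Inequality of~\cite{P},
\[
W(\tau;X_\tau)\le\int_\tau^t\left[x^*Qx+|u|^2\right]\dd s+W(t;X_t)\,,
\]
with equality for $u=u^+$.

\item The adjoint state of~\cite{P} is $p(t)=G^*(t)\eta$, where $\eta=C_\tau x^+$. Indeed $u^+=-B^*p$ and $p(t)=\Gh^*(t)\eta-\int_\tau^tQx^+(s)\dd s$, so that~(\ref{eq:dG}) and~(\ref{eq:GF}) give
\[
p'(t)=-Qx^+(t)-\int_t^TN^*(a-t)p(a)\dd a\,,\qquad p(T)=Q_0x^+(T)\,.\fin
\]
\end{itemize}
}
\end{Remark}

\end{document}
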